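\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\thit}{\tau_{hit}}
\newcommand{\tavg}{\tau_{avg}}
\newcommand{\dlo}{\underline{d}}
\newcommand{\dhi}{\overline{d}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Mixing Time Oracle for Average Reward Reinforcement Learning from a Single Policy}
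\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for average-reward reinforcement learning are tuned or analyzed with two worst-case quantities. One is the mixing time, maximized over policies. The other is the hitting time $\thit$, the reciprocal of the smallest stationary probability under any policy. They are usually treated as separate oracles. We show that the second limits how much the first can depend on the policy. In a lazy ergodic MDP, every policy has $\epsilon$-mixing time $\cO(\thit\,\tmix^{\pi_0}\log(|\cS|/\epsilon))$, where $\pi_0$ is any one policy. No reversibility is assumed, and the dependence on $\thit$ and $\tmix^{\pi_0}$ is optimal. For the time averages used by multi-level Monte Carlo estimators, laziness is unnecessary and the factor improves to $\cO(\kappa\log(e\thit/\kappa))$, where $\kappa$ is the distribution mismatch between policies. This is also optimal. Finally, although $\thit$ is computable in polynomial time, approximating the worst-case mixing time within $\thit^{1-\xi}$ is NP-hard for every $\xi>0$. Examining one arbitrary policy is therefore essentially the best efficient way to build a mixing time oracle.
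\end{abstract}

\section{Introduction}

In average-reward reinforcement learning (RL), the number of samples needed to evaluate a policy depends on how quickly its Markov chain mixes. A learner does not know in advance which policies it will visit. Guarantees are therefore stated in terms of the largest mixing time over a class of policies, or over the learner's own iterates. Estimating the mixing time of one chain is already costly \citep{hsu2015,wolfer2020}, and an MDP contains exponentially many chains.

\citet{patel2024} examine this difficulty for policy gradient (PG) methods. They point out that Parameterized Policy Gradient with Advantage Estimation \citep[PPGAE;][]{bai2024} needs two oracles, since its epochs have length $16\thit\tmix\sqrt{T}(\log T)^2$. They study instead the Multi-level Actor-Critic \citep[MAC;][]{suttle2023}, which takes neither quantity as input. Its guarantee still contains the largest mixing time among the iterates, which is unknown when training starts.

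This comparison suggests a question: \emph{how much of the mixing time oracle is already contained in the hitting time?} The hitting time cannot bound the mixing time by itself, because slowing down every transition leaves all stationary distributions unchanged. At least one time scale has to be measured. We ask whether one is enough, that is, whether the mixing time of a single policy and $\thit$ together bound the mixing times of all policies. The strongest general statements we know are those recorded by \citet{arda2026}. In an ergodic MDP the worst-case mixing time is finite by compactness, and it has an explicit bound when all actions satisfy a common one-step minorization.

We prove that one policy is enough, and we determine the loss. The reason is that a controller can combine policies. If a fast policy and a slow policy coexist, it can use the fast one to leave a set of states and the slow one to stay away. Those states are then visited very rarely, which a bound on $\thit$ forbids. Our contributions are the following.
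\begin{itemize}
\item In a lazy ergodic MDP, the mixing times of any two policies differ by a factor $\cO(\thit\log|\cS|)$. A factor of order $\thit$ can occur even when all stationary distributions are within a constant factor of uniform.
\item In any ergodic MDP, the times that two policies need for their running averages to converge differ by a factor $\cO(\kappa\log(e\thit/\kappa))$. This is tight for all orders of magnitude of $\kappa$ and $\thit$. It gives a priori bounds on the gradient estimator of MAC.
\item The worst-case mixing time is NP-hard to approximate within $\thit^{1-\xi}$, so the single-policy estimate is nearly optimal among polynomial-time algorithms.
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:formulation} defines the quantities involved. Section~\ref{sec:analysis} states the results and the matching examples, and Section~\ref{sec:conclusion} lists what remains open. Full proofs are in the Appendix.

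\begin{table}[t]
\centering
\caption{Bounds that hold for all policies of an ergodic MDP at once. The reference policy $\pi_0$ is arbitrary.}
\vspace{2mm}
\resizebox{\textwidth}{!}{
\begin{tabular}{|c||c|c|c|}
\hline
Quantity & Reference & Condition & Bound \\ \hline
Mixing time & \citet{arda2026} & Aperiodicity & Finite, no estimate \\ \hline
Mixing time & \citet{arda2026} & $P(\cdot|s,a)\ge\alpha\nu$ for all $s,a$ & $\cO(1/\alpha)$ \\ \hline
$\epsilon$-mixing time & \textbf{Theorem~\ref{thm:tv}} & Laziness & $\cO(\thit\tmix^{\pi_0}\log(|\cS|/\epsilon))$ \\ \hline
Averaging time & \textbf{Theorem~\ref{thm:avg}} & None & $\cO(\kappa\,\tmix^{\pi_0}\log(e\thit/\kappa))$ \\ \hline
Stationary variance of an $n$-step average & \textbf{Corollary~\ref{cor:mlmc}} & None & $\cO(\kappa\,\tmix^{\pi_0}/n)$ \\ \hline
\end{tabular}}
\end{table}

\section{Related Works}\label{sec:related}

\textbf{Average-Reward RL.} The pair $(\tmix,\thit)$ appears in \citet{wei2020} and \citet{bai2024}. \citet{wang2017} assumes separately that all policies mix quickly and that their stationary distributions are comparable. Mixing parameters and mismatch coefficients also enter the bounds of \citet{lee2026} and \citet{arda2026} as separate factors, and \citet{conserva2022} survey them as distinct measures of hardness. Multi-level estimators remove the mixing time from the input of an algorithm but not from its guarantee \citep{dorfman2022,suttle2023,patel2024,ganesh2025}. \citet{zurek2026} bound several other complexity parameters by the worst-case mixing time. Our results bound the worst-case mixing time itself.

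\textbf{Mixing Time.} For a single chain, the convergence of time averages is characterized by the time needed to reach large sets \citep{aldous1997,peres2015}. The closest work to ours in technique is \citet{griffiths2014}, who bound the stationary mass of a set by the lengths of trips into and out of it. Lemmas~\ref{lem:round} and~\ref{lem:reach} are controlled versions of their inequalities. Classical comparison theorems relate two chains by routing the transitions of one through the other \citep{diaconis1993}, whereas we assume nothing about individual transitions. Perturbation theory deduces stability of stationary distributions from fast mixing \citep{mitrophanov2005}. We start from stability of stationary distributions and deduce stability of mixing times.

\textbf{Other Tools.} The iteration over level sets in Theorem~\ref{thm:avg} is modeled on \citet{john1961}. Lemma~\ref{lem:freq} adapts the invariant polygon method of \citet{dmitriev1946}. The passage from resolvents to powers is due to \citet{leveque1984} and \citet{spijker1991}. Our hardness proof is a quantitative form of the reduction by which \citet{tsitsiklis2007} showed that checking the unichain condition is NP-hard.

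\section{Problem Formulation}\label{sec:formulation}

\subsection{Average Reward MDPs and Mixing Time}

Consider an MDP with finite state space $\cS$, where $|\cS|\ge2$, finite action space $\cA$, and kernel $P(\cdot|s,a)$. A \emph{policy} $\pi$ is stationary and may be randomized. Its transition matrix is $P_\pi$. A \emph{controller} may also use the history.

\begin{assumption}\label{as:erg}
The matrix $P_\pi$ is irreducible for every policy $\pi$.
\end{assumption}

We call such an MDP ergodic and assume this throughout. Each policy then has a unique stationary distribution $d^\pi$, which is positive and continuous in $\pi$. We write $d^\pi(f)$ for the mean of a function $f$.

\begin{definition}[Mixing time]
Let $m(t;\pi)=\max_s\|P_\pi^t(s,\cdot)-d^\pi\|_{TV}$. Set
\[
\tmix^\pi(\epsilon)=\inf\{t:m(t;\pi)\le\epsilon\},\qquad \tmix^\pi=\tmix^\pi(1/4),\qquad \tmix=\sup_\pi\tmix^\pi .
\]
\end{definition}

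The MDP is \emph{lazy} if $P(s|s,a)\ge1/2$ for all $s,a$. Any MDP becomes lazy if each step is skipped with probability $1/2$. This changes no stationary distribution and no average reward.

\subsection{Hitting Time and Distribution Mismatch}

For $U\subseteq\cS$, let $\dlo(U)=\min_\pi d^\pi(U)$ and $\dhi(U)=\max_\pi d^\pi(U)$. The hitting time and the mismatch coefficient are
\[
\thit=\max_\pi\max_s\frac{1}{d^\pi(s)},\qquad \kappa=\max_{\pi,\pi'}\max_s\frac{d^\pi(s)}{d^{\pi'}(s)} .
\]
Both depend on stationary distributions only. By definition,
\begin{equation}\label{eq:basic}
1\le\kappa\le\thit,\qquad |U|\le\thit\,\dlo(U),\qquad \dhi(U)\le\kappa\,\dlo(U).
\end{equation}
Tabular softmax policies are dense among all policies, so for that parameterization $\thit$ is the hitting time of \citet{patel2024}. The clipped class $\{\pi:\pi(a|s)\ge\alpha\}$ is also covered, since it is the full policy class of another MDP.

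\subsection{Averaging Time and Multi-level Monte Carlo}

For $f:\cS\to[0,1]$, the value function $V_f^\pi$ is the solution, unique up to a constant, of
\begin{equation}\label{eq:bellman}
V=f-d^\pi(f)+P_\pi V .
\end{equation}
Write $\spn(V)=\max V-\min V$.

\begin{definition}[Averaging time]
$\tavg^\pi=\max_{f:\cS\to[0,1]}\spn(V_f^\pi)$.
\end{definition}

Summing \eqref{eq:bellman} along a trajectory gives
\begin{equation}\label{eq:cesaro}
\Big|\E_s^\pi\sum_{t<n}\big(f(s_t)-d^\pi(f)\big)\Big|=\big|V_f^\pi(s)-\E^\pi_sV_f^\pi(s_n)\big|\le\tavg^\pi .
\end{equation}
Thus an $n$-step average has bias at most $\tavg^\pi/n$, even if the chain is periodic.

The estimator in MAC is built from such averages. Let $h(s,a,s')$ be a vector with Euclidean norm at most $G$, let $\bar h$ be its stationary mean under $\pi$, and let $h^j$ be its average over the first $2^j$ transitions. Fix $T_{\max}\ge2$ and draw an independent level $J\ge1$ with $\Pr(J=j)=2^{-j}$. The multi-level Monte Carlo (MLMC) estimator is
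\[
h^{MLMC}=h^0+2^J(h^J-h^{J-1})\,\one\{2^J\le T_{\max}\}.
\]

\subsection{Half-Diameter}

We compare all policies with one time scale that belongs to the MDP itself. Let $T_U=\min\{t\ge0:s_t\in U\}$ and $D(U)=\min_\pi\max_s\E_s^\pi T_U$, with $D(\emptyset)=\infty$.

\begin{definition}[Half-diameter]
$D=\max_{U\subseteq\cS}\min\{D(U),D(\cS\setminus U)\}$.
\end{definition}

However the states are split in two, one side can be reached from everywhere in $D$ expected steps. In particular, $D$ is at most the diameter of \citet{jaksch2010}. We call $c$ a \emph{center} of $g:\cS\to\mathbb R$ if $D(\{g\le c\})\le D$ and $D(\{g\ge c\})\le D$. A center plays the role of a median.

\section{Mixing Time Analysis}\label{sec:analysis}

\subsection{Preliminaries}

The four lemmas below are proved in Appendix~\ref{app:lemmas}. The first shows that any one policy bounds $D$.

\begin{lemma}\label{lem:center}
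Every function on $\cS$ has a center. Every policy $\pi_0$ satisfies $1\le D\le2\tavg^{\pi_0}\le4\tmix^{\pi_0}$.
\end{lemma}

A \emph{round} is a controller together with a stopping time $\sigma$ of finite mean. Its steps are the times $0\le t<\sigma$. Rounds let us switch between policies and still draw conclusions about stationary distributions.

\begin{lemma}\label{lem:round}
Let $U\subseteq\cS$, $x\ge0$ and $y>0$. Suppose that from every initial state some round spends, in expectation, at most $x$ steps in $U$ and at least $y$ steps outside $U$. Then $\dlo(U)\le x/(x+y)$.
\end{lemma}

It follows that a set which no policy can avoid is easy to reach.

\begin{lemma}\label{lem:reach}
For every nonempty $U$, some controller reaches $U$ from every state in expected time at most $D/\dlo(U)$.
\end{lemma}

We apply these facts to functions that change slowly under some policy. By \eqref{eq:bellman}, these include all value functions.

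\begin{lemma}\label{lem:levels}
Suppose $\|P_\pi g-g\|_\infty\le1$ for some policy $\pi$. Let $c$ be a center of $g$ and let $U_\lambda=\{g\ge\lambda\}$. For all $\Delta>0$ and $\lambda\in\mathbb R$,
\begin{align}
\dlo(U_{c+\Delta})&\le D/\Delta,\label{eq:weak}\\
\big(1-\dhi(U_{\lambda})\big)\,\dlo(U_{\lambda+\Delta})&\le (D/\Delta)\,\dhi(U_{\lambda}).\label{eq:step}
\end{align}
\end{lemma}

\subsection{Mixing Time Guarantee}

Our first theorem describes the value functions of all policies.

\begin{theorem}\label{thm:avg}
Let $\pi$ be a policy, let $f:\cS\to[0,1]$, and let $c$ be a center of $V=V_f^\pi$. For every $\Delta>0$, integer $j\ge1$ and policy $\pi'$,
\begin{equation}\label{eq:tails}
\big|\{|V-c|\ge\Delta\}\big|\le\frac{2\thit D}{\Delta},\qquad d^{\pi'}\big(\{|V-c|\ge4j\kappa D\}\big)\le2\cdot3^{-j}.
\end{equation}
Moreover,
\begin{equation}\label{eq:avg}
D/2\le\tavg^\pi\le D\cdot\min\big\{2\thit,\;8\kappa\ln(e\thit/\kappa)\big\}.
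\end{equation}
In particular, the averaging times of two policies differ by a factor of at most $\min\{4\thit,16\kappa\ln(e\thit/\kappa)\}$.
\end{theorem}

The proof is in Appendix~\ref{app:avg}. It gives bounds for MAC that hold before the iterates are known.

\begin{corollary}\label{cor:mlmc}
Fix any policy $\pi_0$ and let $\Lambda=32\kappa\ln(e\thit/\kappa)\,\tmix^{\pi_0}$. Under every policy $\pi$ and from every initial state,
\[
\|\E h^{MLMC}-\bar h\|\le\frac{4G\Lambda}{T_{\max}},\qquad \E\|h^{MLMC}\|^2\le196\,G^2\Lambda\log_2T_{\max}.
\]
If $s_0\sim d^\pi$ and $f:\cS\to[0,1]$, then $\operatorname{Var}\big(\frac1n\sum_{t<n}f(s_t)\big)\le32\kappa D/n\le128\kappa\,\tmix^{\pi_0}/n$.
\end{corollary}

The last bound does not involve the number of states.

Mixing in total variation is more delicate. A chain can circulate through its states, so that averages converge long before its position around the circuit is forgotten. For lazy chains the standard conversion, recalled in Appendix~\ref{app:tv}, is
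\begin{equation}\label{eq:square}
\tmix^\pi\le\lceil4(\tavg^\pi)^2\rceil .
\end{equation}
With \eqref{eq:avg} this gives only $\cO(\thit^2D^2)$. Our main theorem removes the square.

\begin{theorem}\label{thm:tv}
Suppose the MDP is lazy. For all policies $\pi,\pi_0$ and all $\epsilon\in(0,1/4]$,
\[
\tmix^\pi(\epsilon)\le780\,\thit D\ln\frac{|\cS|}{\epsilon}\le3120\,\thit\,\tmix^{\pi_0}\ln\frac{|\cS|}{\epsilon}.
\]
\end{theorem}

\textit{Proof sketch.} Suppose the chain has an oscillation of frequency $\omega$ that decays at rate $\gamma\ll\omega$. The values of the corresponding approximate eigenfunction span a polygon in $\mathbb C$ that is nearly invariant under rotation. Such a polygon has $\Omega(\omega/\gamma)$ vertices near each of two opposite points of the unit circle. On the other hand, the real part of the function has drift $\cO(\omega)$. By \eqref{eq:weak}, one of these two regions contains only $\cO(\thit D\omega)$ states. The frequency cancels, leaving $\gamma=\Omega(1/(\thit D))$. This bounds the resolvent of $P_\pi$, and a contour integral then bounds its powers. Appendix~\ref{app:tv} gives the details.

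\textbf{Remark.} Two conditions cannot be dropped. First, without laziness, take two states and two actions that switch state with probabilities $1/2$ and $1-\delta$. Then $\thit\le3$ and one policy mixes in one step, while another needs $\Omega(1/\delta)$ steps. Second, policies must be free to choose their actions state by state. If a parameterization forces both states to switch with the same probability, the hitting time over that class is $2$ and its mixing times can differ arbitrarily.

One might hope that a planner who knows the MDP could do much better than Theorem~\ref{thm:tv}. Say that an algorithm has approximation factor $\rho$ if it outputs $\hat\tau$ with $\tmix\le\hat\tau\le\rho\,\tmix$.

\begin{theorem}\label{thm:hard}
Consider lazy ergodic MDPs with rational transition probabilities.
\begin{enumerate}
\item In polynomial time one can compute $\thit$ and $\kappa$ exactly, and approximate $\tmix$ with factor $\cO(\thit\log|\cS|)$.
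\item For every fixed $\xi\in(0,1)$, approximating $\tmix$ with factor $\thit^{1-\xi}$ is NP-hard. This holds even with three actions and with $\thit$ polynomial in $|\cS|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\textbf{Discussion on Practicality.} An algorithm such as PPGAE is already given $\thit$. In a lazy MDP it then suffices to bound the mixing time of one convenient policy, either analytically or with a single-chain estimator. Theorem~\ref{thm:tv} turns that number into a bound for every later iterate. \citet{patel2024} remark that the hitting time is as troublesome to estimate as the mixing time. Theorem~\ref{thm:hard} shows that, once the model is known, the two differ sharply in computational cost.

The theorems also show how restrictive the usual assumptions are. If $\thit$ is held fixed while $\tmix$ grows, as in Figure~1 of \citet{patel2024}, then all policies of a lazy MDP must slow down together. Conversely, a lazy MDP with both a fast policy and a much slower one has a large hitting time. Our bounds replace knowledge of $\tmix$. They do not improve a convergence rate that is already stated in terms of its true value.

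\subsection{Worst-Case Examples}

The following MDPs are constructed in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
There are lazy ergodic MDPs with two actions and the following properties, for all $\epsilon\le1/4$.
\begin{enumerate}
\item[(a)] \emph{Two states.} For integers $b\ge2$ and $k\ge1$, we have $\thit=k+1$, $\kappa=k$ and $D=2b$. One policy has $\tmix^{\pi_0}\le b$. Another has $\tmix^\pi(\epsilon)\ge(bk-1)\ln\frac1{2\epsilon}$, and under it the $n$-step average of a state indicator has stationary variance asymptotic to $(2bk-1)/(4n)$.
\item[(b)] \emph{Ladder.} For integers $k\ge2$ and $n\ge1$, we have $\kappa=\Theta(k)$ and $\thit=\Theta(k2^n)$. One policy has $\tmix^{\pi_0}\le2$ and another has $\tavg^\pi\ge kn/3$.
\item[(c)] \emph{Cycle.} For $n\ge3$, we have $|\cS|=n$, $\kappa\le e^2$ and $\thit\le en$. One policy has $\tmix^{\pi_0}\le3n$ and another has $\tmix^\pi(\epsilon)\ge\frac{n^2}{10}\ln\frac1{2\epsilon}$.
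\end{enumerate}
\end{proposition}

Example (a) matches Theorem~\ref{thm:tv} and the variance bound up to constants. Example (b) matches \eqref{eq:avg}, including its logarithm. Example (c) matches Theorem~\ref{thm:tv} on arbitrarily many states when $\epsilon\le1/|\cS|$. It also shows that $\kappa$ cannot replace $\thit$ in that theorem.

\section{Conclusion and Further Work}\label{sec:conclusion}

Stationary distributions determine how far apart the time scales of different policies can be. The worst-case ratio has order $\kappa\log(e\thit/\kappa)$ for time averages. For total variation mixing in lazy MDPs it has order $\thit$, up to a logarithm, and no efficient algorithm approximates the worst-case mixing time much better unless $\mathrm P=\mathrm{NP}$. We have not determined whether the factor $\log|\cS|$ is needed at $\epsilon=1/4$. It also remains open which restricted parameterizations combine policies freely enough for a similar theorem to hold.

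\newpage
\appendix
\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:center}--\ref{lem:levels}}\label{app:lemmas}

Write $Pg(s,a)=\sum_{s'}P(s'|s,a)g(s')$. Under any controller and for any stopping time $\sigma$ of finite mean, optional stopping gives
\begin{equation}\label{eq:dynkin}
\E_s\,g(s_\sigma)-g(s)=\E_s\sum_{t<\sigma}\big(Pg(s_t,a_t)-g(s_t)\big).
\end{equation}
By Assumption~\ref{as:erg}, every policy reaches every nonempty set in finite expected time. Hence $D<\infty$, and all the stopping times below have finite mean.

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $c$ be the smallest value of $g$ with $D(\{g\le c\})\le D$. It exists because $D(\cS)=0$. The set $\{g<c\}$ is empty or is the sublevel set of a smaller value, so $D(\{g<c\})>D$. The definition of $D$ then gives $D(\{g\ge c\})\le D$. So $c$ is a center.

Any nonempty proper subset of $\cS$ shows that $D\ge1$. Next, let $U$ be nonempty, let $\pi$ be any policy, and put $V=V^\pi_{\one_U}$. Outside $U$ we have $P_\pi V-V=d^\pi(U)$. By \eqref{eq:dynkin},
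\begin{equation}\label{eq:hit}
d^\pi(U)\,\E^\pi_sT_U\le\spn(V)\le\tavg^\pi .
\end{equation}
One side of every split has $d^{\pi_0}$-mass at least $1/2$, so $D\le2\tavg^{\pi_0}$.

For the last inequality we may assume $\tmix^{\pi_0}<\infty$. The function $\bar m(t)=\max_{s,s'}\|P_{\pi_0}^t(s,\cdot)-P_{\pi_0}^t(s',\cdot)\|_{TV}$ is at most $1$ and submultiplicative, and $\bar m(\tmix^{\pi_0})\le1/2$ \citep[Section 4.4]{levin2017}. We can therefore take $V^{\pi_0}_f=\sum_{t\ge0}(P_{\pi_0}^tf-d^{\pi_0}(f))$. Its span is at most $\sum_t\bar m(t)\le2\tmix^{\pi_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\pi$ minimize $d^\pi(U)$. Put $w=V^\pi_{\one_U}$ and
\[
A(s,a)=\one_U(s)-\dlo(U)+Pw(s,a)-w(s).
\]
At each state, $A$ has mean zero under $\pi$. Fix $(s,a)$, and let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. Averaging $A$ over the stationary state-action distribution of $\pi'$ gives
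\[
d^{\pi'}(s)A(s,a)=d^{\pi'}(U)-\dlo(U)\ge0 .
\]
Hence $A\ge0$ everywhere.

Now start the round at a maximizer $s$ of $w$. Let $x'\le x$ and $y'\ge y$ be its expected numbers of steps inside and outside $U$. By \eqref{eq:dynkin} and $A\ge0$,
\[
0\ge\E_s\,w(s_\sigma)-w(s)\ge\dlo(U)(x'+y')-x' .
\]
Therefore $\dlo(U)\le x'/(x'+y')\le x/(x+y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Fix any policy $\pi$, let $g(s)=\E_s^\pi T_U$, and let $c\ge0$ be a center of $g$. Consider the round that moves to $\{g\ge c\}$ in at most $D$ expected steps and then follows $\pi$ until it reaches $U$. Its second stage lies outside $U$ and has expected length at least $c$. If $c>0$, Lemma~\ref{lem:round} gives $D+c\le D/\dlo(U)$. This inequality is trivial if $c=0$.

A controller that instead moves to $\{g\le c\}$ and then follows $\pi$ reaches $U$ in expected time at most $D+c$.
\end{proof}

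\begin{proof}[Proof of Lemma~\ref{lem:levels}]
For \eqref{eq:weak} we may assume that $U_{c+\Delta}$ is nonempty. Move to $\{g\le c\}$ in at most $D$ expected steps, then follow $\pi$ until $U_{c+\Delta}$ is reached. All steps of the second stage lie outside $U_{c+\Delta}$. That stage raises $g$ by at least $\Delta$, so by \eqref{eq:dynkin} its expected length is at least $\Delta$. Lemma~\ref{lem:round} gives $\dlo(U_{c+\Delta})\le D/(D+\Delta)$.

Inequality \eqref{eq:step} is trivial if $U_{\lambda+\Delta}=\emptyset$ or $U_\lambda=\cS$. Otherwise let $x=D/\dlo(U_{\lambda+\Delta})$. By Lemma~\ref{lem:reach}, we can reach $U_{\lambda+\Delta}$ in at most $x$ expected steps. Then follow $\pi$ until the chain leaves $U_\lambda$. All steps of this second stage lie in $U_\lambda$. It lowers $g$ by at least $\Delta$, so its expected length is at least $\Delta$. Lemma~\ref{lem:round}, applied to $\cS\setminus U_\lambda$, gives
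\[
1-\dhi(U_\lambda)=\dlo(\cS\setminus U_\lambda)\le\frac{x}{x+\Delta}.
\]
Equivalently, $(1-\dhi(U_\lambda))\Delta\le x\,\dhi(U_\lambda)$, which is \eqref{eq:step}.
\end{proof}

\section{Proofs of Theorem \ref{thm:avg} and Corollary \ref{cor:mlmc}}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Lemma~\ref{lem:levels} applies to $V$ with center $c$ and to $-V$ with center $-c$. It suffices to treat deviations above $c$ and to double the resulting bounds. Let $U_\lambda=\{V\ge\lambda\}$.

By \eqref{eq:basic} and \eqref{eq:weak}, $|U_{c+\Delta}|\le\thit D/\Delta$. This proves the first bound in \eqref{eq:tails}. It also shows that $\max V-c\le\thit D$.

Now fix $\Delta=4\kappa D$ and put $q_j=\kappa\,\dlo(U_{c+j\Delta})$ for $j\ge1$. By \eqref{eq:basic} and \eqref{eq:weak},
\[
\dhi(U_{c+j\Delta})\le q_j\le q_1\le1/4 .
\]
Apply \eqref{eq:step} with $\lambda=c+j\Delta$ and multiply by $\kappa$. This gives $\frac34q_{j+1}\le\frac14q_j$. Hence $q_j\le3^{-j}$, which proves the second bound in \eqref{eq:tails}.

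If $U_{c+j\Delta}$ is nonempty, then $q_j\ge\kappa/\thit$, so $j\le\log_3(\thit/\kappa)$. Consequently
\[
\max V-c\le\Delta\big(1+\log_3(\thit/\kappa)\big)\le4\kappa D\ln(e\thit/\kappa).
\]
Maximizing over $f$ gives the upper bound in \eqref{eq:avg}. The lower bound is in Lemma~\ref{lem:center}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlmc}]
The first part is the calculation of \citet{dorfman2022}, with the averaging time in place of the mixing time. Write $\tau=\tavg^\pi$. By Theorem~\ref{thm:avg} and Lemma~\ref{lem:center}, $1/2\le\tau\le\Lambda$.

Let $x_t=h(s_t,a_t,s_{t+1})-\bar h$, so that $\|x_t\|\le2G$. For a unit vector $u$, the function $s\mapsto\langle u,\E^\pi_s h(s,a_0,s_1)\rangle$ takes values in $[-G,G]$. So \eqref{eq:cesaro} gives $\|\E_s\sum_{t<n}x_t\|\le2G\tau$ for all $s$ and $n$. Expanding the square, and conditioning each cross term on the history up to $s_{t+1}$, we get
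\[
\E\Big\|\sum_{t<n}x_t\Big\|^2\le n(4G^2+8G^2\tau)\le16G^2\tau n .
\]
Let $j_{\max}=\lfloor\log_2T_{\max}\rfloor$. Telescoping gives $\E h^{MLMC}=\E h^{j_{\max}}$. The bias is therefore at most $2G\tau2^{-j_{\max}}\le4G\tau/T_{\max}$. Also $\E\|h^j-h^{j-1}\|^2\le96G^2\tau2^{-j}$, so
\[
\E\|h^{MLMC}\|^2\le2G^2+2\sum_{j=1}^{j_{\max}}2^j\,\E\|h^j-h^{j-1}\|^2\le196G^2\tau\log_2T_{\max}.
\]

For the variance, let $V=V_f^\pi$ have center $c$. By \eqref{eq:tails},
\[
d^\pi(|V-c|)\le4\kappa D\Big(1+2\sum_{j\ge1}3^{-j}\Big)=8\kappa D .
\]
Put $y_t=f(s_t)-d^\pi(f)\in[-1,1]$. Using \eqref{eq:bellman} and stationarity,
\[
\E\Big(\sum_{t<n}y_t\Big)^2\le2\sum_{t<n}\E\Big[y_t\sum_{u=t}^{n-1}y_u\Big]=2\sum_{t<n}\E\big[y_t\big(V(s_t)-V(s_n)\big)\big]\le32\kappa Dn .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

Fix a policy, and write $P$ for its transition matrix and $d$ for its stationary distribution. In this appendix $\pi$ denotes the number $3.14\ldots$ Put $K=\thit D$. Let $X$ be the space of functions $f:\cS\to\mathbb C$ with $d(f)=0$, under the supremum norm. It has dimension $|\cS|-1$ and is invariant under $P$.

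\subsection{A Bound at Every Frequency}

The following lemma does not need laziness.

\begin{lemma}\label{lem:freq}
For all $\omega\in\mathbb R$ and $f\in X$, we have $\|Pf-f-i\omega f\|\ge\|f\|/(130K)$.
\end{lemma}

\begin{proof}
Multiplying $f\neq0$ by a scalar, assume that $\|f\|=1$ and that $f$ takes the value $1$. Conjugating if necessary, assume $\omega\ge0$. Let $\gamma=\|Pf-f-i\omega f\|$. We have $\omega+\gamma>0$, since otherwise $f$ would be constant by irreducibility.

The function $g=\re f$ satisfies $\|Pg-g\|\le\omega+\gamma$. We claim that for all $\lambda\in\mathbb R$ and $\Delta>0$,
\begin{equation}\label{eq:caps}
\min\big\{|\{g\ge\lambda+\Delta\}|,\ |\{g\le\lambda-\Delta\}|\big\}\le K(\omega+\gamma)/\Delta .
\end{equation}
Indeed, let $c$ be a center of $g$. If $c\le\lambda$, the first set lies in $\{g\ge c+\Delta\}$. Otherwise the second lies in $\{g\le c-\Delta\}$. In either case, apply \eqref{eq:basic} and \eqref{eq:weak} to $\pm g/(\omega+\gamma)$.

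\textbf{Low frequencies: $\omega\le64\gamma$.} The function $g$ takes the value $1$. It has mean zero, so it also takes a value at most $0$. With $\lambda=\Delta=1/2$, inequality \eqref{eq:caps} gives $1\le130K\gamma$.

\textbf{High frequencies: $\omega>64\gamma$.} Put $\eta=\gamma/\omega<1/64$. Let $z_1,\dots,z_k$ be the extreme points of the convex hull of $f(\cS)$. They are values of $f$ at distinct states. Define the support function
\[
H(\varphi)=\max_j\re(e^{-i\varphi}z_j).
\]
The directions $\varphi$ at which $z_j$ attains the maximum form a closed arc $I_j$, of length $\ell_j$. These arcs cover the circle and have disjoint interiors. On $I_j$, with one-sided derivatives at the endpoints,
\[
H'(\varphi)=\im(e^{-i\varphi}z_j),\qquad H''(\varphi)=-H(\varphi).
\]

Let $f(s)=z_j$ and $\varphi\in I_j$. The point $Pf(s)$ lies in the convex hull, so
\[
0\ge\re\big(e^{-i\varphi}(Pf(s)-f(s))\big)\ge-\omega\im(e^{-i\varphi}z_j)-\gamma .
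\]
Thus $H'\ge-\eta$ on every arc. Since $H$ is continuous and $H(0)=1$, it follows that $H\ge1-2\pi\eta\ge0.9$ everywhere.

Let $\beta_j$ be the right endpoint of $I_j$. For $\varphi\in I_j$,
\[
H'(\varphi)=H'(\beta_j^-)+\int_\varphi^{\beta_j}H\ge-\eta+0.9(\beta_j-\varphi).
\]
The integral of $H'$ around the circle is zero. Hence $0\ge-2\pi\eta+0.45\sum_j\ell_j^2$, and
\begin{equation}\label{eq:arcs}
\sum_j\ell_j^2\le14\eta .
\end{equation}

For $\varphi\in I_j$ we have $|z_j-e^{i\varphi}|^2\le2-2H(\varphi)\le0.2$. If $I_j$ meets $[-\pi/6,\pi/6]$, then
\[
\re z_j\ge\cos(\pi/6)-\sqrt{0.2}\ge2/5 .
\]
So there are at most $|\{g\ge2/5\}|$ such arcs. Their total length is at least $\pi/3>1$. By Cauchy--Schwarz and \eqref{eq:arcs},
\[
1\le14\eta\,|\{g\ge2/5\}| .
\]
The same argument around the direction $\varphi=\pi$ gives $1\le14\eta\,|\{g\le-2/5\}|$. Now \eqref{eq:caps}, with $\lambda=0$ and $\Delta=2/5$, yields
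\[
1\le35\,\eta K(\omega+\gamma)\le36K\gamma .\qedhere
\]
\end{proof}

\subsection{From the Resolvent to the Mixing Time}

Let $R=130K$. We claim that
\begin{equation}\label{eq:outside}
\|(z-P)f\|\ge\frac{\|f\|}{3R}\qquad\text{for all }|z|\ge1\text{ and }f\in X .
\end{equation}
Write $z=1+x+i\omega$ and take $\|f\|=1$. There are three cases.
\begin{itemize}
\item If $|x|\le1/(2R)$, Lemma~\ref{lem:freq} gives $\|(z-P)f\|\ge1/R-|x|\ge1/(2R)$.
\item If $x>1/(2R)$, then $\|(z-P)f\|\ge|z|-1\ge1/(2R)$, because $P$ does not increase the norm.
\item If $x<-1/(2R)$, we use laziness. The matrix $Q=2P-I$ is stochastic, and
\[
|2z-1|^2=4|z|^2-4(1+x)+1\ge1+2/R\ge\big(1+\tfrac{2}{3R}\big)^2 .
\]
Hence $\|(z-P)f\|=\frac12\|(2z-1-Q)f\|\ge\frac12(|2z-1|-1)\ge1/(3R)$.
\end{itemize}

Let $M=6R=780K$ and $r=1-1/M$. Every $z$ with $|z|\ge r$ is within $1/M$ of a point covered by \eqref{eq:outside}. For such $z$, the operator $z-P$ is therefore invertible on $X$, and its inverse has norm at most $M$.

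We use the following theorem of \citet{spijker1991}. If $\rho$ is a ratio of polynomials of degree at most $n$ and has no pole on a circle $\Gamma$, then
\[
\int_\Gamma|\rho'(z)|\,|dz|\le2\pi n\max_\Gamma|\rho| .
\]
Fix $s\in\cS$ and $U\subseteq\cS$. Take $f=\one_U-d(U)\in X$, $\rho(z)=((z-P)^{-1}f)(s)$ and $\Gamma=\{|z|=r\}$. By Cramer's rule on $X$, the theorem applies with $n=|\cS|-1$, and $|\rho|\le M$ on $\Gamma$. The spectrum of $P$ on $X$ lies inside $\Gamma$. Cauchy's formula and integration by parts give
\[
P^t(s,U)-d(U)=\frac1{2\pi i}\oint_\Gamma z^t\rho(z)\,dz=-\frac1{2\pi i(t+1)}\oint_\Gamma z^{t+1}\rho'(z)\,dz .
\]
Therefore
\[
|P^t(s,U)-d(U)|\le\frac{M|\cS|}{t+1}\,e^{-(t+1)/M}.
\]
Take $t=\lfloor M\ln(|\cS|/\epsilon)\rfloor$. Then $t+1\ge M\ln(|\cS|/\epsilon)\ge M$, so the right side is at most $\epsilon$. This proves the first inequality of Theorem~\ref{thm:tv}. The second follows from Lemma~\ref{lem:center}. \qed

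\subsection{The Quadratic Conversion}

For completeness we prove \eqref{eq:square}. Let $B_t$ be binomial with parameters $t\ge1$ and $1/2$, so that $P^t=\E\,Q^{B_t}$. The total variation distance between the laws of $B_t$ and $B_{t+1}$ is $\frac12\max_k\Pr(B_t=k)\le1/(2\sqrt t)$. For $f:\cS\to[0,1]$ with value function $V$, equation \eqref{eq:bellman} gives
\[
|P^tf-d(f)|=|P^tV-P^{t+1}V|\le\frac{\spn(V)}{2\sqrt t}.
\]
This is at most $1/4$ once $t\ge4\spn(V)^2$. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\textbf{Algorithm.} The stationary state-action distributions of policies are the probability vectors $\mu$ satisfying
\[
\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)\qquad\text{for all }s'.
\]
Each of $\dlo(\{s\})$ and $\dhi(\{s\})$ is thus the value of a linear program. These values give $\thit$ and $\kappa$.

Take any deterministic policy $\pi_0$. Since value functions are linear in $f$,
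\[
\tavg^{\pi_0}=\max_{s,s'}\sum_y\max\big\{0,\;V^{\pi_0}_{\one_y}(s)-V^{\pi_0}_{\one_y}(s')\big\},
\]
which is computed by solving linear systems. Output $\hat\tau=1560\,\thit\tavg^{\pi_0}\lceil\log_2(4|\cS|)\rceil$. By Theorem~\ref{thm:tv} and Lemma~\ref{lem:center},
\[
\tmix\le\hat\tau\le3120\,\thit\lceil\log_2(4|\cS|)\rceil\,\tmix .
\]

\textbf{Reduction.} Given a 3-CNF formula, create two hub states $u,v$ and one state for each clause, variable and literal. Let $N$ be the number of states. Define a controlled kernel $Q$ as follows.
\begin{itemize}
\item From $u$, move to a uniformly random clause. From $v$, move to a uniformly random variable.
\item From a clause, the action selects one of its literals. From a variable, it selects one of its two literals.
\item From a literal, the action selects $u$ or $v$.
\end{itemize}
Repeat actions so that each state has three. Fix an integer $k\ge3/\xi$, let $\delta=N^{-k}$, and set
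\[
P(s'|s,a)=\tfrac12\one\{s'=s\}+\tfrac{1-\delta}{2}Q(s'|s,a)+\tfrac{\delta}{2N}.
\]
This MDP is lazy and ergodic. Every stationary probability is at least $\delta/(2N)$. Hence $\thit\le2N^{k+1}$ and $\thit^{1-\xi}\le2N^{k-2}$.

\textbf{Satisfiable formulas.} Fix a satisfying assignment. Send each clause to a true literal, and each true literal to $u$. Send each variable to its false literal, and each false literal to $v$. Under this policy $\pi$, the states split into two sets that are closed under $Q$. The chain changes sets with probability at most $\delta/2$ per step. One of the sets has stationary mass at most $1/2$, and starting there shows that $m(t;\pi)\ge1/2-t\delta/2$. Thus $\tmix\ge N^k/2$.

\textbf{Unsatisfiable formulas.} Let $\pi$ be any policy. At each state, mark an action that has probability at least $1/3$. Consider the assignment that makes false exactly the literals marked by the variables. It falsifies some clause. The literal $\ell$ marked by that clause is then also marked by a variable.

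From every state, at most two marked moves lead to a hub. From either hub, one random move and one marked move lead to $\ell$. Under $P_\pi$, a marked move has probability at least $1/12$, and the required move out of a hub has probability at least $1/(4N)$. Padding the path with holding steps gives
\[
P_\pi^4(s,\ell)\ge\beta:=\frac{1}{6912N}\qquad\text{for all }s .
\]
Hence $m(4j;\pi)\le(1-\beta)^j$. Taking $j=2/\beta$ shows that $\tmix\le6\cdot10^4N$.

An algorithm with factor $\thit^{1-\xi}$ outputs at least $N^k/2$ in the first case and at most $1.2\cdot10^5N^{k-1}$ in the second. For all sufficiently large $N$ it therefore decides satisfiability. \qed

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

\textbf{(a) Two states.} At either state, the fast action switches state with probability $1/(2b)$ and the slow action with probability $1/(2bk)$. The stationary probability of a state ranges over $[\frac1{k+1},\frac k{k+1}]$. This gives the values of $\thit$ and $\kappa$, and clearly $D=2b$.

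The all-fast policy has $m(t;\pi_0)=\frac12(1-1/b)^t$. The all-slow policy has $m(t;\pi)=\frac12\lambda^t$, where $\lambda=1-1/(bk)$. The claims on mixing times follow, using $-\ln\lambda\le1/(bk-1)$. Under the all-slow policy a state indicator has stationary autocovariance $\lambda^t/4$. Its asymptotic variance is $\frac{1+\lambda}{4(1-\lambda)}=(2bk-1)/4$.

\textbf{(b) Ladder.} The states are $0,1,\dots,n$. From $0$, both actions move to $i\ge1$ with probability $2^{-i}/k$. From $i\ge1$, the fast action moves to $0$ with probability $1/2$, and the slow action moves to $i-1$ with probability $1/k$. In all remaining cases the chain stays where it is.

Fix a policy with stationary distribution $d$. Each set $\{i,\dots,n\}$ with $i\ge1$ is entered only from $0$. The stationary flow into state $i$ from other states is therefore between $2^{-i}d(0)/k$ and $2^{1-i}d(0)/k$. The probability of leaving $i$ is between $1/k$ and $1/2$. Hence
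\[
2^{1-i}d(0)/k\le d(i)\le2^{1-i}d(0),\qquad d(0)\ge1/3 .
\]
So $\kappa\le3k$ and $\thit\le3k2^{n-1}$. At state $n$, the fast action gives $d(n)=2^{1-n}d(0)/k$ and the slow action gives $d(n)=2^{-n}d(0)$. Hence $\kappa\ge k/6$ and $\thit\ge k2^{n-1}$.

The all-fast policy has $P_{\pi_0}(s,0)\ge1/2$ for all $s$, so $\tmix^{\pi_0}\le2$. The all-slow policy has $\E_n^\pi T_{\{0\}}=kn$, so \eqref{eq:hit} gives $\tavg^\pi\ge kn/3$.

\textbf{(c) Cycle.} The states are the residues modulo $n$. The first action moves from $s$ to $s+1$. The second moves to a uniformly random state with probability $1/n$, and otherwise to $s+1$. Take the lazy version of this MDP.

For every policy, stationarity gives $d(s+1)\ge(1-1/n)d(s)$. Since $(1-1/n)^{n-1}\ge1/e$, all stationary probabilities lie in $[1/(en),e/n]$. This bounds $\kappa$ and $\thit$.

The policy that always plays the second action jumps to a uniform state with probability $1/(2n)$ per step. So $m(t;\pi_0)\le e^{-t/(2n)}$ and $\tmix^{\pi_0}\le3n$.

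The policy that always plays the first action has the eigenvalue $\lambda=(1+\zeta)/2$, where $\zeta$ is the $n$th root of unity of smallest positive argument. Here $|\lambda|=\cos(\frac12\arg\zeta)\ge e^{-10/n^2}$, because $\cos x\ge e^{-x^2}$ for $0\le x\le1.05$. A corresponding eigenfunction has mean zero. Evaluating it at a state where its modulus is largest gives $|\lambda|^t\le2m(t;\pi)$. Hence $\tmix^\pi(\epsilon)\ge\frac{n^2}{10}\ln\frac1{2\epsilon}$. \qed

\end{document}
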